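# Risk Sharing Is the Long-Run Lagrangian Dual of Constrained Markov Decision Processes with Mixed Risk Attitudes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study discounted Markov decision processes (MDPs) in which the objective and each of $m$ constraints are evaluated by their own nested risk measure. Policies may depend on the history, and each action has countably many outcomes. The strong duality claimed for a risk-averse objective with expectation constraints is false. We show that the right dual at long horizons is an unconstrained MDP whose one-step risk measure is the risk-sharing convolution of the given ones. For every finite-state model and arbitrary monotone, translation-invariant risk measures, the primal and dual sets of targets attainable from all initial states have the same limit as the effective horizon $L$ grows. For concave law-invariant risk measures and dual value functions of bounded span, the normalized gap at each initial state is $O(\theta^{1/3})$, where $\theta\asymp(m/L)\log(eL/m)$. It is $O(\theta^{1/2})$ in models made of episodes of a fixed length. The first exponent and the entire second rate are optimal. Under the same assumptions and Slater's condition, the problem with expectation constraints decouples: its value is asymptotically the smaller of the unconstrained risk-averse value and the constrained risk-neutral value. Finally, in finite models with bounded span and ordered coherent risk measures, a model-free learner approximately attains any prescribed dual-feasible target without knowing the transition law or the risk measures.

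**Keywords:** constrained reinforcement learning; nested risk; duality gap; risk sharing; approachability

**MSC:** 90C40; 91G70; 90C46; 68T05

## 1. Introduction

High-stakes decisions rarely treat all criteria with the same attitude to risk. A relief agency may guard against the tail of human deprivation while meeting its budget only on average. Nested risk measures allow dynamic programming for one criterion [2], and Lagrangian duality handles several risk-neutral criteria [3,4]. Ahmad, Ramzan, Omair and Habib [1] set out to join these theories. They stated that a nested spectral objective with expectation constraints has no duality gap, and they built a constraint handling mechanism around an unconstrained risk-averse solver. Their theorem is false, as Section 4 shows. Their question remains: is there an unconstrained risk-averse problem, indexed by multipliers, whose solutions solve the constrained one?

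Existing results do not answer this. Ahmadi et al. [5] put the multipliers inside a risk measure shared by all criteria and obtain a one-sided bound. Ma et al. [6] show that stationary policies can leave a gap in the related robust problem. Lee et al. [7] prove a partial duality for risk measures of the occupation measure, which are not nested. Dynamic programming over budgets [8,9] needs a state variable for each constraint. When the attitudes differ, a weighted sum of the criteria is in general not a nested risk measure at all, so even the Lagrangian subproblem is not a risk-averse MDP.

Our starting point is that criteria can insure one another. After a bad outcome, a policy can favor a cautious criterion at the expense of a tolerant one, and it can repay after a good outcome. Over a long horizon these transfers are almost free. The criteria then act like a syndicate that shares risk optimally.

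Several ingredients are borrowed. Transfers along a half-space of continuation values come from repeated games [10,11], and the convolution comes from risk sharing [12,13]. If all attitudes coincide, our dual is that of [5] and the argument is a form of Blackwell approachability [14,15]. Updating multipliers during execution appears in [16], and our update adapts the log-barrier method [17]. For a worst-case mean-payoff guarantee with an expectation objective, Bruyère et al. [18] proved a decoupling analogous to Theorem 3. To our knowledge, no earlier result gives an asymptotically exact dual for general mixed nested risk attitudes.

### Research Contributions

- For finite state spaces, the risk-sharing dual is asymptotically exact for targets required from all initial states. No convexity or ergodicity is assumed (Theorem 1).
- For concave law-invariant risk measures and bounded span, we bound the gap at each initial state, independently of the numbers of states and actions (Theorem 2). We prove lower bounds that match the exponent in general and the full rate in the episodic case (Theorem 5).
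- Under these assumptions and Slater's condition, we find the asymptotic value of the problem posed in [1] (Theorem 3).
- For finite models with bounded span and ordered coherent attitudes, we give a model-free learner that needs the target, a span bound and the order of the attitudes (Theorem 4).

Section 2 fixes notation. Sections 3 and 4 give the duality theory for general and for expectation constraints. Section 5 develops the mechanisms, and Section 6 gives worst-case examples. Sections 7 and 8 discuss the results and conclude.

## 2. Preliminaries

### 2.1. State, Action and Policy Spaces

The state space $\mathcal S$ and the nonempty action sets $\mathcal A(s)$ are arbitrary. Instantaneous constraints are assumed to be built into the action sets. Each pair $(s,a)$ has a countable set of outcomes, with a law $p(\cdot\mid s,a)$ of full support.

A policy maps histories to actions. Randomization is included by adding lotteries as actions and recording the drawn action in the outcome. The draw is then subject to the risk measure, as in [1].

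### 2.2. Reward and Constraint Functions

The outcome determines the next state $s'$ and a reward vector $r=(r_0,\dots,r_m)\in[-1,1]^n$, where $n=m+1\ge2$. Index $0$ is the objective. We write $\Delta$ for the probability simplex in $\mathbb R^n$ and $e_0$ for its vertex $(1,0,\dots,0)$. The span of a function is $\operatorname{osc}X=\sup X-\inf X$.

### 2.3. Risk Measures

Criterion $i$ evaluates bounded functions of the outcome by a map $\rho_i=\rho_i^{s,a}$. Larger values are better. We always assume that $\rho_i$ is monotone, that $\rho_i(0)=0$, and that $\rho_i(X+c)=\rho_i(X)+c$ for constants $c$.

We call $\rho_i$ *coherent* if $\rho_i(X)=\inf_{q\in\mathcal Q_i}\mathbb E_qX$ for a nonempty set of laws $\mathcal Q_i=\mathcal Q_i(s,a)$, called its envelope. The conditional value at risk $\mathrm{CVaR}_\alpha$ has envelope $\{q:q\le p/\alpha\}$.

For $\lambda\in\Delta$, the *risk-sharing convolution* is

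$$\rho_\lambda(X)=\sup\Big\{\sum_i\lambda_i\rho_i(X_i):\ X_i\text{ bounded},\ \sum_i\lambda_iX_i=X\Big\}.\tag{1}$$

It is monotone and translation invariant, and it may equal $+\infty$. We will use the following rule:

$$\lambda_j>0,\quad\rho_j\text{ coherent},\quad\rho_i\le\rho_j\text{ whenever }\lambda_i>0\quad\Longrightarrow\quad\rho_\lambda=\rho_j.\tag{2}$$

Indeed, concavity of $\rho_j$ gives $\rho_\lambda\le\rho_j$. Taking $X_j=X/\lambda_j$ and the other shares zero gives equality.

Some results need the following assumption.

**Assumption 1.** *Each $\rho_i^{s,a}$ is the restriction of a concave, law-invariant, monotone and translation-invariant functional on $L^\infty[0,1]$.*

This covers spectral and entropic risk measures and expectiles on the risk-averse side. It implies $\rho_i\le\mathbb E$.

Filipović and Svindland [13] prove that, for finitely many such functionals, an optimal division of any bounded $X$ exists in the form $f_i(X)$, with nondecreasing $f_i$ that sum to the identity. Apply this to $Y\mapsto\lambda_i\rho_i(Y/\lambda_i)$ for the indices with $\lambda_i>0$. It follows that (1) is attained by shares satisfying

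$$\sum_i\lambda_i\operatorname{osc}X_i=\operatorname{osc}X.\tag{3}$$

### 2.4. Discount Factor and Reference Equations

Let $\gamma\in(0,1)$ and $L=1/(1-\gamma)$. For $L\ge n$, put

$$\theta=\frac nL\log\frac{4eL}{n}.$$

The normalized nested value of a policy $\pi$ from state $s$ is

$$J_i(\pi,s)=(1-\gamma)\lim_{T\to\infty}\rho_i\big(r_{i1}+\gamma\rho_i(r_{i2}+\dots+\gamma\rho_i(r_{iT}))\big)\in[-1,1].\tag{4}$$

Each $\rho_i$ in (4) acts on one period's outcome, given the history. For coherent $\rho_i$, backward induction gives

$$J_i(\pi,s)=\inf_{\mathbb Q}\ (1-\gamma)\,\mathbb E_{\mathbb Q}\sum_{t\ge1}\gamma^{t-1}r_{it}.\tag{5}$$

Here $\mathbb Q$ ranges over history-dependent selections of outcome laws from $\mathcal Q_i(s_t,a_t)$.

## 3. Risk-Averse Markov Decision Processes with Mixed Risk Attitudes

For a given initial state $s$, "Problem 1" is

$$P^*=\sup\{J_0(\pi,s):\ J_i(\pi,s)\ge0,\ i=1,\dots,m\}.$$

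To treat all thresholds at once, define the achievable set

$$\mathcal W_\gamma(s)=\{b\in[-1,1]^n:\ J(\pi,s)\ge b\text{ for some }\pi\}.$$

Call a bounded function $u$ on $\mathcal S$ a *subsolution* for $\lambda$ if

$$u(s)\le\sup_{a\in\mathcal A(s)}\rho_\lambda^{s,a}\big(\lambda\cdot r+\gamma u(s')\big)\qquad\text{for all }s.\tag{6}$$

Let $U_\gamma^\lambda$ be the pointwise supremum of all subsolutions. Under Assumption 1, or when (2) applies, the right side of (6) is a contraction. In that case $U^\lambda_\gamma$ is its fixed point and $|U_\gamma^\lambda|\le L$. It is then the value function of the unconstrained MDP with reward $\lambda\cdot r$ and risk measure $\rho_\lambda$.

The dual set is the compact convex set

$$\mathcal D_\gamma(s)=\{b\in[-1,1]^n:\ \lambda\cdot b\le(1-\gamma)U_\gamma^\lambda(s)\text{ for all }\lambda\in\Delta\}.$$

"Dual 1" is $D^*=\sup\{v:(v,0,\dots,0)\in\mathcal D_\gamma(s)\}$. The gap is

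$$\Gamma_\gamma(s)=\sup_{b\in\mathcal D_\gamma(s)}\inf_\pi\max_i\big(b_i-J_i(\pi,s)\big)_+.$$

We say that Slater's condition holds with margin $\kappa>0$ if some policy $\bar\pi$ has $J_i(\bar\pi,s)\ge\kappa$ for all $i\ge1$.

**Proposition 1.** *We have $\mathcal W_\gamma(s)\subseteq\mathcal D_\gamma(s)$. Under Slater's condition with margin $\kappa$,*

$$0\le D^*-P^*\le(1+2/\kappa)\,\Gamma_\gamma(s).\tag{7}$$

**Proof.** Put $u(s)=L\sup_\pi\lambda\cdot J(\pi,s)$. If $\pi$ starts with action $a$ and continues with $\pi'$, which depends on the outcome, then

$$LJ_i(\pi,s)=\rho_i^{s,a}\big(r_i+\gamma LJ_i(\pi',s')\big).$$

By (1) and monotonicity, $u$ is a subsolution. This proves the inclusion.

For (7), take $g>\Gamma_\gamma(s)$ and $\tau=g/\kappa$. If $\tau>1$, then $D^*-P^*\le2<2g/\kappa$. Otherwise, convexity puts $(1-\tau)(D^*,0,\dots,0)+\tau J(\bar\pi,s)$ in $\mathcal D_\gamma(s)$. Some policy falls short of this vector by at most $g$ in each coordinate. That policy is feasible and has objective at least $D^*-2\tau-g$. Now let $g\downarrow\Gamma_\gamma(s)$. □

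### 3.1. Insurance Plans

Fix a target $b\in[-1,1]^n$. An *$(H,\zeta,\varepsilon)$-plan* for $\lambda$ consists of a rule $a(\cdot)$, a function $h:\mathcal S\to[0,H]$, and bounded *side payments* $Z_i^s$. The side payments are functions of the outcome at $(s,a(s))$. For every state and outcome we require

$$\rho_i(Z_i^s)=0\ \ \text{for all }i,\qquad\sum_i\lambda_i|Z_i^s|\le\zeta,\tag{8}$$

$$\lambda\cdot(r-Z^s-b)\ge h(s)-h(s')-\varepsilon.\tag{9}$$

We may always take $Z_i^s=0$ when $\lambda_i=0$. Side payments are bookkeeping only and do not change the rewards.

**Lemma 1.** *Let $u$ be a subsolution for $\lambda$ at a discount factor $\beta$, with $(1-\beta)u\ge\lambda\cdot b-\varepsilon_0$ everywhere. Let $\varepsilon>\varepsilon_0$.*

*(a) Under Assumption 1, there is an $(\operatorname{osc}u,\ 2+\operatorname{osc}u,\ \varepsilon)$-plan for $\lambda$.*

*(b) If $\mathcal S$ is finite, there is an $(\operatorname{osc}u,\ \zeta,\ \varepsilon)$-plan for some $\zeta$, with uniformly bounded side payments.*

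**Proof.** At each state $s$, choose $a(s)$ and shares $X_i$ of $X=\lambda\cdot r+\beta u(s')$ such that $\sum_i\lambda_i\rho_i(X_i)\ge u(s)-(\varepsilon-\varepsilon_0)$. Set $Z_i^s=X_i-\rho_i(X_i)$ and $h=\beta(u-\inf u)$. Then

$$\lambda\cdot(r-Z^s)=\sum_i\lambda_i\rho_i(X_i)-\beta u(s')\ge(1-\beta)u(s)+h(s)-h(s')-(\varepsilon-\varepsilon_0),$$

which gives (9). Also $|Z_i^s|\le\operatorname{osc}X_i$. In case (a), choose the shares as in (3) and use $\operatorname{osc}X\le2+\operatorname{osc}u$. In case (b), there are only finitely many shares. □

Call a model *$B$-episodic* if every policy is at the initial state in periods $1,B+1,2B+1,\dots$. The following proposition is proved in Section 5.2.

**Proposition 2.** *Let $L\ge n$, and suppose that every $\lambda\in\Delta$ has an $(H,\zeta,\varepsilon)$-plan for $b$. For every integer $B\ge1$ and every initial state, some policy satisfies*

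$$J_i\ge b_i-\varepsilon-4(2+\zeta)\sqrt{B\theta}-\frac HL-\frac HB\qquad(i=0,\dots,m).\tag{10}$$

*The last term can be omitted if the model is $B$-episodic.*

### 3.2. Strong Duality for "Problem 1" in the Long Run

Let $\mathcal W_\gamma=\bigcap_s\mathcal W_\gamma(s)$ and $\mathcal D_\gamma=\bigcap_s\mathcal D_\gamma(s)$. These are the primal and dual targets that are available from every initial state.

**Theorem 1.** *Suppose that $\mathcal S$ is finite or that Assumption 1 holds. As $\gamma\to1$, the sets $\mathcal W_\gamma$ and $\mathcal D_\gamma$ converge in Hausdorff distance to the same convex set, namely the closure $\mathcal D_*$ of $\bigcup_{\beta<1}\mathcal D_\beta$.*

For finite $\mathcal S$, the theorem includes value at risk, nonconvex distortions, and a different rectangular ambiguity set for each criterion.

**Proof.** Fix $\beta$, $b\in\mathcal D_\beta$ and $\varepsilon>0$. We first find constants $H,\zeta$ such that every $\lambda$ has an $(H,\zeta,3\varepsilon)$-plan.

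Under Assumption 1, apply Lemma 1(a) to $U_\beta^\lambda$, whose span is at most $2/(1-\beta)$.

Now let $\mathcal S$ be finite. A maximum of finitely many subsolutions is a subsolution. So each $\lambda$ has a subsolution $u$ with $(1-\beta)u\ge\lambda\cdot b-\varepsilon$ at all states. Lemma 1(b) gives a plan with error $2\varepsilon$ and bounded side payments. Inequality (9) is linear in $\lambda$, so the same data form a plan with error $3\varepsilon$ throughout a neighborhood of $\lambda$. Finitely many such neighborhoods cover $\Delta$, which gives uniform constants.

Plans do not involve $\gamma$. Apply Proposition 2 with $B=\lceil\theta^{-1/3}\rceil$. For all $\gamma$ close to one, every initial state has a policy with $J_i\ge b_i-4\varepsilon$ for all $i$. Thus $b$ is within $4\varepsilon$ of $\mathcal W_\gamma$.

Apply this to a finite $\varepsilon$-net of $\bigcup_\beta\mathcal D_\beta$. Since $\mathcal W_\gamma\subseteq\mathcal D_\gamma\subseteq\mathcal D_*$, both sets converge to $\mathcal D_*$. A limit of convex sets is convex. □

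### 3.3. The Gap at a Given Initial State

We say that *the span is at most $H$* if $\operatorname{osc}U_\gamma^\lambda\le H$ for all $\lambda\in\Delta$.

**Theorem 2.** *Let Assumption 1 hold, let $L\ge n$, and let the span be at most $H$. Then every initial state satisfies*

$$\Gamma_\gamma(s)\le8(3+H)\,\theta^{1/3}.$$

*If the model is $B$-episodic from $s$, then also*

$$\Gamma_\gamma(s)\le8(3+H)\sqrt{B\theta}.$$

**Proof.** We may assume $\theta<1$, since $\Gamma_\gamma\le2$. If $b\in\mathcal D_\gamma(s)$, then $(1-\gamma)U_\gamma^\lambda\ge\lambda\cdot b-H/L$ at every state. Lemma 1(a) gives $(H,2+H,\varepsilon)$-plans for every $\varepsilon>H/L$. Since $2/L\le\theta$, Proposition 2 yields

$$\Gamma_\gamma(s)\le4(4+H)\sqrt{B\theta}+H\theta+H/B.$$

For the first bound, take $B=\lceil\theta^{-1/3}\rceil\le2\theta^{-1/3}$. For the second, omit $H/B$. □

Under Assumption 1, each of the following conditions bounds the span uniformly in $\gamma$.

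1. If every policy reaches one fixed state within $B$ periods from anywhere, then $H=4B$ suffices.
2. If the controller can steer surely between any two states within $\tau$ periods, then $H=2\tau$ suffices.
3. If $\rho_i\ge\alpha\mathbb E+(1-\alpha)\inf$ for all $i$, and every action leads to one fixed state with probability at least $\delta$, then $H=2/(\alpha\delta)$ suffices.

The first two hold because $|\lambda\cdot r-(1-\gamma)U_\gamma^\lambda|\le2$ in each period. For the third, $\alpha\mathbb E+(1-\alpha)\inf\le\rho_\lambda\le\mathbb E$, so the Bellman equation gives $\operatorname{osc}U_\gamma^\lambda\le2+(1-\alpha\delta)\operatorname{osc}U_\gamma^\lambda$.

## 4. Risk-Averse Markov Decision Processes with Expectation-Based Constraints

"Problem 2" is the case $\rho_1=\dots=\rho_m=\mathbb E$. This is the cumulatively constrained problem of [1], whose Theorem 1 asserts that

$$P^*=\inf_{\mu\ge0}\sup_\pi\Big(J_0+\sum_{i\ge1}\mu_iJ_i\Big)\tag{11}$$

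under Slater's condition.

Here is a counterexample. An irreversible first choice yields either the reward vector $(0,1)$ forever or $(1,-1)$ forever. Lotteries are allowed, and $\rho_0=\mathrm{CVaR}_{1/2}$. Choosing the second option with probability $f$ gives $J_0=(2f-1)_+$ and $J_1=1-2f$. Slater's condition holds and $P^*=0$. The right side of (11) is $\inf_{\mu\ge0}\max\{\mu,1-\mu\}=1/2$, for every $\gamma$.

The proof in [1] holds the spectral weight $\varphi(F(\cdot))$ fixed while mixing policies, although the distribution function $F$ changes with the policy. The example also shows that Theorem 2 needs its span hypothesis.

### Asymptotic Value of "Problem 2"

Let $P_{\rm risk}=\sup_\pi J_0$ be the unconstrained risk-averse value. Let $P_{\rm con}$ be the value of the classical constrained MDP in which $\rho_0$ is also replaced by $\mathbb E$ and mixtures of policies are allowed.

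**Theorem 3.** *In "Problem 2", let Assumption 1 hold and let Slater's condition hold with margin $\kappa$. Then $D^*=\min\{P_{\rm risk},P_{\rm con}\}$. If also $L\ge n$ and the span is at most $H$, then*

$$0\le\min\{P_{\rm risk},P_{\rm con}\}-P^*\le8(1+2/\kappa)(3+H)\,\theta^{1/3}.$$

*The same bound holds for the difference between the two sides of (11).*

**Proof.** For $\lambda=e_0$, the dual inequality for $(v,0,\dots,0)$ reads $v\le P_{\rm risk}$.

For every other $\lambda$, rule (2) gives $\rho_\lambda=\mathbb E$. The inequality then reads $\lambda_0v\le\sup_\pi\lambda\cdot V(\pi)$, where $V(\pi)$ is the vector of normalized expected returns. These inequalities extend to $\lambda=e_0$ by continuity. By separation, they say that $(v,0,\dots,0)$ is dominated by a point in the closed convex hull of the vectors $V(\pi)$. Under Slater's condition this is equivalent to $v\le P_{\rm con}$.

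This identifies $D^*$, and the bound follows from (7) and Theorem 2.

Finally, take $\lambda$ proportional to $(1,\mu)$. By Proposition 1, the supremum in (11) is at most $(1-\gamma)U_\gamma^\lambda(s)/\lambda_0$. The infimum of this quantity over $\mu$ is $D^*$. So the right side of (11) lies between $P^*$ and $D^*$. □

Thus, at long horizons and with bounded span, risk aversion and expectation constraints each have a cost, but only the larger of the two costs is paid.

## 5. Constraint Handling Mechanisms

Time is divided into blocks of $B$ periods. Block $k$ has weight $w_k=\sum_{t\in\text{block }k}\gamma^{t-1}$. Thus $w_k\le B$, $\sum_kw_k=L$ and $\sum_kw_k^2\le BL$.

### 5.1. Developed Mechanism

Each criterion holds a reserve, and its multiplier is inversely proportional to that reserve. A criterion with a small multiplier may receive large side payments, but they are small relative to its reserve. Put $C=2(2+\zeta)$ and $\eta=C^{-1}\sqrt{\theta/B}$.

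**Algorithm 1: Risk-sharing multipliers.** Start with the active set $I=\{0,\dots,m\}$ and reserves $x_i=n/\eta$. In block $k$:

1. Add to every active reserve the least $\sigma_k\ge0$ such that $\sum_{i\in I}1/(x_i+\sigma_k)\le\eta$.
2. Remove from $I$ every $i$ with $x_i\ge2L$. If $I$ is empty, act arbitrarily from now on.
3. Take $\lambda\in\Delta$ proportional to $1/x_i$ on $I$ and zero elsewhere. Follow a plan for $\lambda$ throughout the block.
4. Let $y_i=\sum_{t\in\text{block }k}\gamma^{t-1}(r_{it}-Z_{it}-b_i)$. Add $d_i=y_i-\lambda\cdot y$ to each active reserve.

Removed criteria have zero side payments. Under Assumption 1, step 3 requires solving one unconstrained risk-averse MDP and computing the shares in (1).

### 5.2. Theoretical Results for Convergence

**Proof of Proposition 2.** We may assume $C\sqrt{B\theta}<1$, since otherwise (10) follows from $J_i\ge-1$. Then $\eta\le1$, $\eta CB<1/4$ and $n/\eta<L$.

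*Step 1: the reserves stay positive and bounded.* By (8), $\sum_i\lambda_i|d_i|\le Cw_k$. Also $\lambda\cdot d=0$. Let $\Lambda=\sum_{i\in I}1/x_i\le\eta$, and put $v_i=d_i/x_i=\Lambda\lambda_id_i$. Then

$$\sum_{i\in I}v_i=0,\qquad\sum_{i\in I}|v_i|\le\eta Cw_k<\tfrac12.\tag{12}$$

So step 4 leaves the active reserves in $(0,3L)$. Step 1 adds at most $n/\eta<L$. Every active reserve therefore stays in $(0,4L)$.

*Step 2: the total amount added is small.* Consider

$$\Psi=\sum_{i\in I}\log\frac{x_i}{4L}\le0.$$

Initially $\Psi=-n\log(4L\eta/n)$.

Step 1 of the algorithm raises $\Psi$ by at least $\eta\sigma_k$, because $\sum_{i\in I}1/(x_i+\sigma)\ge\eta$ for $0\le\sigma<\sigma_k$. Step 2 deletes negative terms. Step 4 lowers $\Psi$ by at most $\eta^2C^2w_k^2$, by (12) and the inequality $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. Hence, on every path,

$$\frac n\eta+\sum_k\sigma_k\le\frac n\eta\log\frac{4eL}n+\eta C^2BL=2CL\sqrt{B\theta}=:G.$$

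It follows that the increments $d_i$ of an active criterion sum to at least $-G$. At the time a criterion is removed, they sum to at least $2L-G$.

*Step 3: the weighted account.* Consider a block that runs from period $t_0$ to period $t_1$. By (9),

$$\lambda\cdot y\ge-\varepsilon w_k+\sum_{t=t_0}^{t_1}\gamma^{t-1}\big(h(s_t)-h(s_{t+1})\big).$$

Summation by parts shows that the last sum is at least $-\gamma^{t_0-1}H$. Over any set of blocks, these losses total at most $H/(1-\gamma^B)\le H(1+L/B)$.

If $s_{t_1+1}=s_{t_0}$, the sum is at least $-(\gamma^{t_0-1}-\gamma^{t_1-1})H$. In the episodic case the losses therefore total at most $H$.

Write $F$ for the applicable total, either $H(1+L/B)$ or $H$. After criterion $i$ is removed, its remaining terms $\gamma^{t-1}(r_{it}-b_i)$ sum to at least $-2L$. Since $y_i=d_i+\lambda\cdot y$ while $i$ is active, every path and every multiple $T$ of $B$ satisfy

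$$\sum_{t\le T}\gamma^{t-1}(r_{it}-Z_{it})\ge c_T:=b_i\sum_{t\le T}\gamma^{t-1}-\varepsilon L-G-F.\tag{13}$$

*Step 4: side payments cost nothing in nested value.* Let $A_t$ be the sum of the first $t$ terms on the left of (13). Let $W_t$ be the unnormalized nested value of periods $t,\dots,T$, given the preceding history, with $W_{T+1}=0$. We claim that

$$\gamma^{t-1}W_t\ge c_T-A_{t-1}.$$

For $t=T+1$ this is (13). If it holds at $t+1$, then for every outcome of period $t$,

$$r_{it}+\gamma W_{t+1}\ge Z_{it}+\gamma^{1-t}(c_T-A_{t-1}).$$

Apply $\rho_i$ and use $\rho_i(Z_{it})=0$ to obtain the claim at $t$. Thus $W_1\ge c_T$. Letting $T\to\infty$ and dividing by $L$ gives (10). □

In the setting of Theorem 2, a feasible "Problem 1" can be handled without minimizing the dual. In each block, use zero constraint targets and the objective target $\min\{1,(1-\gamma)U_\gamma^\lambda(s_1)/\lambda_0\}$, read as $1$ when $\lambda_0=0$. This target is at least $D^*$, and Lemma 1 supplies a plan for it at the current $\lambda$. The proof above then applies with $b=(D^*,0,\dots,0)$.

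### 5.3. Model-Free Mechanism

Algorithm 1 uses the model to compute side payments. We now remove that requirement for coherent risk measures with *ordered* envelopes:

$$\mathcal Q_0(s,a)\supseteq\mathcal Q_1(s,a)\supseteq\dots\supseteq\mathcal Q_m(s,a)\qquad\text{for all }s,a.\tag{14}$$

Examples are CVaRs at increasing levels, and "Problem 2" with a spectral objective. Suppose there are $K<\infty$ state-action pairs. Given $H\ge1$ and $\varepsilon\in(0,1)$, put

$$R=\frac H\varepsilon,\quad\beta=1-\frac1R,\quad N=\Big\lceil5R^2\log\frac{5RK^2L}{\varepsilon^2}\Big\rceil,\quad B=\Big\lceil\frac{4RNK}\varepsilon\Big\rceil,\quad\eta=\sqrt{\frac{\log n}{2BL}}.$$

Let $\bar r^k$ be the plain average of the reward vectors in block $k$, and put $y^k=\bar r^k-b$.

**Algorithm 2: Model-free learner.** Start with $j=m$. In block $k$:

1. Take $\lambda_i^k\propto\exp(-\eta\sum_{l<k}w_ly_i^l)$ for $i\le j$, and $\lambda_i^k=0$ for $i>j$.
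2. Reset $Q\equiv R$. In each period, take an action maximizing $Q(s_t,\cdot)$ and record the sample $\lambda^k\cdot r_t+\beta\max_aQ(s_{t+1},a)$ for the visited pair. When a pair has $N$ new samples in this block, set its $Q$-value to their mean plus $\varepsilon$, capped at $R$.
3. The block *fails* if $\lambda^k\cdot y^k<-4\varepsilon$. If it fails and $j>0$, decrease $j$ by one.

Step 1 is exponential weighting [19], and step 2 is a variant of delayed Q-learning [20]. For a single criterion, learning a maximin value against an adaptive adversary is studied in [21,22].

**Theorem 4.** *Let the state and action sets be finite, let (14) hold, and let the span be at most $H$. Let $b\in\mathcal D_\gamma(s_1)$ and $L\ge8nB/\varepsilon^2$. Then Algorithm 2, viewed as a history-dependent policy, satisfies $J_i\ge b_i-8\varepsilon$ for all $i$.*

The condition on $L$ holds once $L$ exceeds $nKH^3\varepsilon^{-6}$ times a logarithmic factor. The values $J_i$ include the learning phase. The learner uses neither $p$ nor the envelopes, so the guarantee holds simultaneously for all models and risk measures that meet the hypotheses.

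**Proof.** Fix $i$ and a selection $\mathbb Q$ from the envelopes $\mathcal Q_i$.

Consider a block that starts with $j=i$, and write $\lambda=\lambda^k$ and $U=U_\gamma^\lambda$. By (2), $\rho_\lambda=\rho_i$. Put $h=\gamma(U-\min U)$, and let $a(s)$ attain the maximum in the Bellman equation. Since $H/L\le\varepsilon$,

$$\rho_i^{s,a(s)}\big(\lambda\cdot r+h(s')\big)=h(s)+(1-\gamma)U(s)\ge h(s)+\lambda\cdot b-\varepsilon.$$

By Lemma A1 in Appendix A, the block fails with conditional probability at most $\varepsilon/L$. Let $\tau$ be the first block that starts with $j=i$ and fails, with $\tau=\infty$ if there is none. Then $\mathbb Q(\tau=k)\le\varepsilon/L$ for each $k$.

Before block $\tau$ we have $j\ge i$, and at most $m$ blocks fail. Consider the potential

$$\log\sum_{i'\le j}\exp\Big(-\eta\sum_{l<k}w_ly_{i'}^l\Big).$$

Because $y^k\in[-2,2]^n$, Hoeffding's lemma shows that block $k$ increases it by at most $-\eta w_k\lambda^k\cdot y^k+2\eta^2w_k^2$. Decreasing $j$ only lowers it. Comparing the potential with its $i$th term gives

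$$\sum_{k<\tau}w_ky_i^k\ge\sum_{k<\tau}w_k\lambda^k\cdot y^k-\sqrt{8BL\log n}.\tag{15}$$

The right side is at least $-4\varepsilon L-2mB-\varepsilon L$.

The blocks from $\tau$ onward contribute at least $-2L\gamma^{(\tau-1)B}$. The expectation of this is at least $-2\varepsilon L$.

Replacing $w_k\bar r_i^k$ by the discounted reward of block $k$ changes it by at most $B(\gamma^{(k-1)B}-\gamma^{kB})$. These changes total at most $B$.

Since $2mB+B\le\varepsilon L$, we obtain $\mathbb E_{\mathbb Q}\sum_t\gamma^{t-1}r_{it}\ge L(b_i-8\varepsilon)$. Now apply (5). □

## 6. Worst-Case Examples

**Theorem 5.** *(a) For every $m\ge1$ and $L\ge m+1$, there is a one-state model satisfying Assumption 1 with*

$$\Gamma_\gamma\ge\frac18\sqrt{\frac mL\log\frac{eL}m}.$$

*Each risk measure is the mean or a CVaR whose level depends on $L/m$. For $m\ge2$, the choice between the two depends on the action. For $m=1$, the model is an instance of "Problem 2".*

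*(b) There is a model with $m=1$, $\rho_0=\rho_1=\mathrm{CVaR}_{1/2}$ and span at most $1/3$, in which $\Gamma_\gamma(s)\ge L^{-1/3}/300-1/(3L)$ for all $L\ge8$.*

A one-state model is $1$-episodic and has span zero. So part (a) matches the second bound of Theorem 2 up to an absolute constant, including the logarithm. Part (b) shows that the exponent $1/3$ in the first bound cannot be improved. The first proof adapts the bandit lower-bound method [23], and the second uses gradual revelation of a hidden type [24].

**Proof of (a).** Put $z=L/m$ and $\delta=\frac14\sqrt{\log(ez)/z}\le\frac14$. The actions are $1,\dots,m$ and $*$.

- Action $j$ tosses a fair coin $\omega=\pm1$ and pays $\omega$ to every criterion.
- Action $*$ pays $0$ to criterion $0$ and $-1$ to all others.

Criterion $j\ge1$ uses the mean at action $j$. All other evaluations use $\mathrm{CVaR}_{1/(1+\delta)}$.

The zero function is a subsolution for every $\lambda$. If $\lambda=e_0$, use action $*$. Otherwise use an action $j$ with $\lambda_j>0$ and apply (2). Hence $0\in\mathcal D_\gamma$.

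Suppose that some policy has $J_i\ge-\delta/2$ for all $i$. Under $\mathbb Q$, let every coin have mean $-\delta$. Under $\mathbb Q_j$, let coin $j$ be fair and the others have mean $-\delta$. These selections are admissible in (5) for criteria $0$ and $j$, respectively. Let $\tau$ be an independent time that equals $t$ with probability $(1-\gamma)\gamma^{t-1}$. By (5),

$$J_0\le-\delta\,\mathbb Q(a_\tau\ne*),\qquad J_j\le-\mathbb Q_j(a_\tau=*).$$

Thus $\mathbb Q(a_\tau=*)\ge1/2$, and some $j$ has $\mathbb Q(a_\tau=j)\le1/(2m)$. For this $j$, we also have $\mathbb Q_j(a_\tau=*)\le\delta/2$.

Under $\mathbb Q$, the expected number of tosses of coin $j$ before time $\tau$ is at most $L\,\mathbb Q(a_\tau=j)\le z/2$. Each toss contributes at most $\delta^2$ to the relative entropy of $\mathbb Q$ with respect to $\mathbb Q_j$. The chain rule and data processing for the event $\{a_\tau=*\}$ give

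$$\frac{\delta^2z}2\ge\frac12\log\frac2\delta-\log2=\frac12\log\frac1{2\delta}.$$

But $\delta^2z=\frac1{16}\log(ez)$, while $\log(ez)\le2\sqrt z$ gives $\log\frac1{2\delta}\ge\frac14\log(4z)$. This is a contradiction, so $\Gamma_\gamma\ge\delta/2$. □

**Proof of (b).** States and actions are points of $[-1,1]$, and the next state is the action $a$. A fair coin $\omega=\pm1$ is tossed in each period. Label the two criteria by $\vartheta=\pm1$, with rewards

$$r_\vartheta=\tfrac13\big((\vartheta-a)\omega-\mathbf 1_{\{a\ne s\}}\big).$$

For any $\lambda$, moving to $a=\lambda_{+}-\lambda_{-}$ and staying there loses at most $1/3$. All expected rewards are nonpositive. Hence $-1/3\le U_\gamma^\lambda\le0$, and the target with both coordinates $-1/(3L)$ lies in $\mathcal D_\gamma(s)$.

Every law of the coin is admissible for $\mathrm{CVaR}_{1/2}$. Fix a policy and draw a hidden type $\vartheta$ uniformly. Let $\mu$ be its current conditional mean given the history. Use blocks of length $B=\lfloor L^{1/3}\rfloor\ge2$.

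In the first period of a block, give the coin mean $-(\vartheta-\mu)/B$. Given the history and the action, the coin is then fair and the expected value of $r_\vartheta$ is nonpositive. Bayes' rule changes $\mu$ to

$$\mu'=\mu-\omega(1-\mu^2)/B.$$

In the other periods of the block, set $\omega=1$ if $a\ge\mu'$ and $\omega=-1$ otherwise. This reveals nothing about $\vartheta$, and the conditional expected reward is $-\frac13(|a-\mu'|+\mathbf 1_{\{a\ne s\}})$.

With probability at least $1/2$, the state after the first period is at distance at least $(1-\mu^2)/B$ from $\mu'$. The policy then either moves and pays $1/3$, or stays and pays at least $(B-1)(1-\mu^2)/(3B)$. So the block has conditional expected loss at least $(1-\mu^2)/12$.

After $k$ blocks, $\mathbb E\mu^2\le k/B^2$. Each of the first $\lfloor B^2/2\rfloor+1$ blocks therefore has expected loss at least $1/24$. These blocks end by period $B^3\le L$, up to which $\gamma^{t-1}\ge1/e$. All conditional expected rewards are nonpositive, so (5) and $B\ge\frac23L^{1/3}$ give

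$$\frac{J_++J_-}2\le-\frac{B^2}{48eL}\le-\frac{L^{-1/3}}{300}.\qquad\square$$

Both proofs remain valid when lotteries are added as actions and evaluated by the stated CVaR. In (a) with $m=1$, the constraint may evaluate them by the mean.

## 7. Discussion

**Mixed attitudes have a price.** Suppose that all criteria share one concave risk measure $\rho$ in a one-state model. They can all use the same side payment $\lambda\cdot r-\rho(\lambda\cdot r)$. Inequality (15) with $B=1$ and Step 4 of Section 5.2 then give $\Gamma_\gamma\le\sqrt{8\log(n)/L}$. Theorem 5(a) shows that mixed attitudes replace $\log n$ by $m\log(eL/m)$.

**Memory is necessary.** Take the model of Theorem 5(a) with $m=1$ and $\rho_0=\mathrm{CVaR}_{1/2}$. A Markov policy that tosses the coin a discounted fraction $f$ of the time has $J_0\le-f$ and $J_1=f-1$. It misses the target $(0,0)$ by at least $1/2$, although $\Gamma_\gamma\to0$. Training multipliers and then freezing a Markov policy, as in [1], cannot reach the optimum in general.

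**The learner needs its target.** Take one state, a fair coin, $\rho_0=\mathrm{CVaR}_{1/2}$ and $\rho_1=\mathbb E$. Let three actions have reward vectors $(\omega,0)$, $(0,-1)$ and $(-1,1)$. Theorem 3 gives $P^*\to0$. Suppose a learner also meets the constraint within $\varepsilon$ when the coin always shows $-1$. In that model every action has $r_0+r_1/2\le-1/2$. By (5), the learner has $J_0\le-1/2+\varepsilon/2$ in the fair model.

### Methodical Contribution of This Research

The unconstrained solver should be run with the pooled risk measure $\rho_\lambda$, which can be very different from that of the objective. In "Problem 2", any positive weight on a constraint makes the pooled problem risk neutral.

This carries a warning for modeling. At long horizons, a policy may meet an expectation constraint on typical paths and abandon it on exactly those paths that determine the nested objective. A constraint that must hold under stress should be given a risk measure of its own.

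## 8. Conclusions

For finite state spaces, or for concave law-invariant risk measures, the risk-sharing dual is asymptotically exact for targets required from all initial states. In the concave law-invariant case with bounded span, it is asymptotically exact at each initial state, with an optimal exponent in the horizon. This gives a corrected form of the duality sought in [1].

The results concern long horizons, with risk nested over the whole history. They do not give exact duality for a single short operation, where Section 4 shows that it can fail. We have not determined the optimal dependence on $m$ in the cube-root bound or the optimal rate in Theorem 4. Model-free learning with unordered risk attitudes also remains open.

## Appendix A

**Lemma A1.** *Consider one block of Algorithm 2 with multiplier $\lambda$. Suppose that outcome laws are selected adaptively from the envelopes of a coherent $\rho$. Suppose that $h:\mathcal S\to[0,H]$, a rule $a(\cdot)$ and a number $u\le1$ satisfy*

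$$\rho^{s,a(s)}\big(\lambda\cdot r+h(s')\big)\ge h(s)+u\qquad\text{for all }s.$$

*Then $\lambda\cdot\bar r\ge u-3\varepsilon$ with probability at least $1-\varepsilon/L$.*

**Proof.** Write $g_t=\lambda\cdot r_t$. Let $V_t=\max_aQ(\cdot,a)$ at the start of period $t$ of the block. Since $1+\beta R=R$, all samples and $Q$-values lie in $[-R,R]$.

*Concentration.* At each visit to $(s,a(s))$, the variable $g_t+h(s_{t+1})$ has conditional mean at least $h(s)+u$ and range at most $3H$. Apply the Azuma–Hoeffding inequality along these visits, padding the martingale differences with zeros after the last visit. The probability that a given batch of $N$ visits is completed with average below $h(s)+u-\varepsilon$ is at most $\exp(-2N/(9R^2))$.

There are at most $KB/N\le5RK^2/\varepsilon$ possible batches. By the choice of $N$, no batch is that low with probability at least $1-\varepsilon/L$. We work on this event.

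*Optimism.* Put $c=R(u-\varepsilon)$. We claim that $Q(s,a(s))\ge h(s)+c$ at all times and for all $s$. This holds initially, since $h+c\le R$.

While it holds, $V_t\ge h+c$. Because $(1-\beta)h\le\varepsilon$, each sample is then at least $g_t+h(s_{t+1})-\varepsilon+\beta c$. So the mean of a completed batch at $(s,a(s))$, plus $\varepsilon$, is at least

$$h(s)+u-\varepsilon+\beta c=h(s)+c.$$

The claim follows by induction. In particular, $(1-\beta)V_t\ge u-\varepsilon$.

*Accounting.* At any fixed pair, the $Q$-value used during a batch is at most the mean of the preceding batch plus $\varepsilon$. The first and last batches cause a discrepancy of at most $2RN$. Summing over all pairs, and using that actions are greedy, gives

$$\sum_{t=1}^BV_t(s_t)\le\sum_{t=1}^Bg_t+\beta\sum_{t=1}^BV_t(s_{t+1})+\varepsilon B+2RNK.$$

There are at most $B/N$ updates, and $V_1\equiv R$. Therefore

$$\sum_{t=1}^BV_t(s_{t+1})\le\sum_{t=1}^BV_t(s_t)+\frac{2RB}N.$$

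Combining these inequalities with optimism yields

$$\frac1B\sum_{t=1}^Bg_t\ge u-2\varepsilon-\frac{2RNK}B-\frac{2R}N\ge u-3\varepsilon.\qquad\square$$
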